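# On the Limit Points of Optimal Basic Feasible Solutions of Linear Programs with Estimated Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the data of a sequence of linear programs (LPs) in $n$ variables converge, their optimal basic feasible solutions (bfs) can accumulate at points that are not basic. This paper identifies those points. Each constraint is assumed to be either known exactly or estimated in full, and the objective function and the exact constraints must satisfy a linear independence condition. Suppose that the limiting LP satisfies Slater's condition and that its dual optimal set has dimension $q$. A point in the relative interior of a $d$-dimensional face is then a limit of optimal bfs for some convergent sequence if and only if it is optimal and has at least $n$ binding constraints.

Now let the estimates be running averages of independent, identically distributed observations with finite variance and a density bounded below on some cube. Such a point is approached with probability bounded away from zero if and only if $d\le q$, yet it is almost surely a limit point if and only if $d\le q+2$. The number 2 is the critical dimension for the recurrence of random walks. All three sets of points are also determined without Slater's condition.

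## 1 Introduction and Notation

An LP whose coefficients are measured with error is often solved again as further measurements arrive. The following model describes this procedure.

**A Sequential Estimation Model**

**Step 0:** Fix $\gamma\ge1$ and the sample sizes $N_k=\lfloor k^\gamma\rfloor$. Set $k=1$.

**Step 1:** Form $\mathrm{LP}^k$ by replacing each unknown entry with the average of its first $N_k$ observations.

**Step 2:** If $\mathrm{LP}^k$ has an optimal bfs, let $x^k$ be any one of them. Increase $k$ by 1 and return to Step 1.

The principal case is $\gamma=1$, in which the LP is solved after every observation. The data converge almost surely to those of the true problem, $\mathrm{LP}^\infty$.

Solow, Mathur and Szmerekovsky (2002, Example 10) showed that optimal bfs of convergent LPs can converge to a nonbasic point. Their Theorem 3.3 excludes this by a hypothesis on the whole sequence, and they report finding no condition on the limiting LP that ensures the hypothesis. Their example raises the question of *which* nonbasic points can occur, and whether they occur in sequences that come from data.

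The stability theory of Dantzig, Folkman and Shapiro (1967), Robinson (1977) and Wets (1985) gives conditions under which all limit points are optimal. It does not say which optimal points are limits of bfs. Later deterministic studies of moving optimal solutions include Denkowska et al. (2018) and Istace et al. (2026). Klatt, Munk and Zemel (2022) and Liu, Bunea and Niles-Weed (2023) obtain limit laws for solutions of degenerate LPs with estimated data. Their constraint matrix is fixed, so limits of bfs are always basic.

The closest idea is due to Mills (1956) and Williams (1963), who describe the first-order effect of a change in the matrix by a game between the primal and dual optimal sets. That game suggests the threshold $d\le q$. The two further dimensions found here are a second-order effect, and they have the same source as the recurrence theorems of Pólya (1921) and Chung and Fuchs (1951). The use of a zero-one law to show that a set of limit points is nonrandom goes back at least to Kesten (1970). To my knowledge, the almost sure set of limit points of optimal bfs has not been determined before.

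### 1.1 Examples and Counter Examples

In these examples, all entries of the matrix and right-hand side are observed with independent standard normal errors, and $\gamma=1$. The claims follow from the results of Section 3.

**Example 1: Nonbasic Points that Are Approached with Nonvanishing Probability.** The limiting LP in Example 10 of Solow et al. is

$$\max\ x_2\quad\text{s.t.}\quad x_2\le1,\quad x_2\le 1,\quad -1\le x_1\le 1 .$$

For large $k$, any given neighborhood of a point on the optimal edge contains $x^k$ with probability bounded away from zero.

**Example 2: A Nonbasic Point that Recurs with Four Variables but Not with Five.** For $n\ge3$, consider

$$\max\ x_n\quad\text{s.t.}\quad -1\le x_j\le1\quad (j=1,\dots,n),$$

in which the constraint $x_{n-1}\le 1$ is listed $n-1$ times. The point $(0,\dots,0,1,1)$ is a limit of optimal bfs for some convergent sequence. The probability that $x^k$ is near this point tends to zero. Nevertheless, it is almost surely a limit point of $(x^k)$ when $n=3$ or $4$, and almost surely not when $n\ge5$.

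Informally, an optimal bfs appears near this point only if the errors in the first $n-2$ coefficients of $x_n\le1$ are of order $1/k$, rather than the usual $1/\sqrt k$. The accumulated errors form a random walk in $R^{n-2}$, which must therefore return to a bounded set.

Repeated constraints are not essential. The same threshold, $d\le2$, applies to the face $[-1,1]^d\times\{\text{apex}\}$ of the product of $[-1,1]^d$ with a pyramid over a $(d+3)$-gon, when the objective vector is the outer normal of a lateral facet.

**Example 3: The Worst Feasible Points as Limit Points.** Slater's condition fails for

$$\max\ x_2\quad\text{s.t.}\quad 0x_1+0x_2\le 0,\quad -1\le x_1\le1,\quad -1\le x_2\le 1 .$$

Almost surely, the limit points of $(x^k)$ form the whole boundary of the square. For any $\gamma>1$, the interior of the bottom edge drops out.

### 1.2 Notation

Three questions are answered in Section 3.

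1. Which points are limits of optimal bfs for some convergent sequence?
2. Which points does $x^k$ approach with probability bounded away from zero?
3. Which points are limit points of $(x^k)$ almost surely?

The limiting problem is

$$\max\ cx\quad\text{s.t.}\quad a_ix\le b_i\quad(i=1,\dots,m),\qquad(\mathrm{LP}^\infty)$$

where some designated constraints may be equalities instead. Put $a_0=-c$. A bfs is a feasible point whose binding constraints have rank $n$.

The errors in the $D$ estimated entries form a vector $e\in R^D$. Write $E_i$ for the error in $a_i$ $(i=0,\dots,m)$ and $f_i$ for the error in $b_i$, with zeros in the known entries and $f_0=0$. The problem with data $a_i+E_i$ and $b_i+f_i$ is $\mathrm{LP}(e)$, and $\mathrm{LP}^k=\mathrm{LP}(e^k)$. The symbols $C$ and $\rho$ denote positive constants that may change from line to line. They never depend on the errors, their scale $\delta$, or the sample sizes.

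Let $P$ be the feasible region of $\mathrm{LP}^\infty$. For a nonempty face $F$ of $P$, let $I(F)$ be the set of constraints binding on all of $F$. Call $F$

- **optimal** if all its points are optimal;
- **sloping** if $cx$ is not constant on $F$;
- **level** otherwise.

A **multiplier** is a vector $y=(y_0,\dots,y_m)$ with $y_i\ge0$ unless constraint $i$ is an equality. The cone of Fritz John multipliers of $F$ is

$$Y(F)=\Big\{\text{multipliers } y:\ \sum_{i=0}^m y_ia_i=0,\ \ y_i=0\text{ for }i\notin I(F)\cup\{0\}\Big\}.$$

Let $q$ be the dimension of the dual optimal set, when that set is nonempty. Let $\nu$ be the dimension of the cone $Y_0$ of multipliers with $y_0=0$, $\sum_{i\ge1} y_ia_i=0$ and $\sum_{i\ge1} y_ib_i=0$. If $P\ne\emptyset$ and the equality rows are independent, then $\nu=0$ is equivalent to Slater's condition, that some feasible point satisfies all the inequalities strictly.

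A face $F$ is a **candidate** if $|I(F)|\ge n$ and $Y(F)\neq\{0\}$. Its **index** is

$$\sigma(F)=\begin{cases}\max\{0,\ \dim F-q\}&\text{if $F$ is optimal,}\\ \max\{0,\ \dim F-\nu\}&\text{if $F$ is sloping,}\\ \max\{0,\ \dim F+2-\nu\}&\text{if $F$ is level.}\end{cases}$$

For $0\le r\le\infty$, let $G_r$ be the union of the candidates of index at most $r$. This is a closed set. The answers to the three questions will be $G_\infty$, $G_0$ and $G_{2/\gamma}$.

**Observation 1.1** *If $F$ is optimal, then $\dim Y(F)=q+1$. Otherwise $Y(F)=Y_0$.*

Indeed, $y\in Y_0$ gives $\sum_{i\ge1} y_i(b_i-a_ix)=0$, so $y$ is supported on constraints binding on all of $P$. It follows that $Y_0$ is exactly the part of $Y(F)$ with $y_0=0$. By complementary slackness, the part with $y_0=1$ is the dual optimal set if $F$ is optimal, and is empty otherwise.

**Observation 1.2** *A level face $F$ with $\dim F<\nu$ lies in a sloping candidate of index $0$.*

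The faces of dimension $\dim F+1$ that contain $F$ generate the feasible directions at a relative interior point of $F$. Because that point is not optimal, one of these faces, $F'$, is sloping. The rows in $I(F')$ have rank $n-\dim F'$ and satisfy at least $\nu\ge\dim F'$ independent linear relations. Thus $|I(F')|\ge n$ and $\sigma(F')=0$.

## 2 Preliminary Convergence Results

The following two assumptions are in force from here on.

**Assumption 1:** Each constraint is *exact* or *estimated*. All data of an exact constraint are known. In an estimated constraint, all $n$ coefficients are estimated, and the right-hand side is either estimated or a known nonzero number. Any subset of the entries of $c$ may be estimated.

**Assumption 2:** The rows of the equality constraints are linearly independent. For every candidate $F$, the vector $c$ and the rows of the exact constraints in $I(F)$ are linearly independent.

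The second part of Assumption 2 holds if no constraint is exact and $c\ne0$. It also holds if the exact constraints are $x\ge0$, Slater's condition holds, and the optimal value is nonzero. The setting of Solow et al., in which only the matrix changes, is covered when $c\neq0$ and every $b_i\ne0$. No boundedness of $P$ or of the optimal sets is assumed.

Hoffman's (1952) theorem is used repeatedly. It states that the distance from a point to the solution set of a fixed, solvable system of linear equations and inequalities is at most a constant times the point's largest violation of the system.

Let $\Sigma(F,K,\delta)$ be the set of errors $e$ with $\|e\|\le\delta$ for which $\mathrm{LP}(e)$ has an optimal solution $x$ such that

- $\|x\|\le K$ and $\operatorname{dist}(x,F)\le K\delta$;
- every constraint of $\mathrm{LP}(e)$ binding at $x$ belongs to $I(F)$.

This set and the sets of errors constructed below are semialgebraic, and hence measurable.

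### 2.1 Necessary Conditions for an Optimal bfs Near a Face

**Lemma 2.1** *For every compact $V\subset R^n$ there are $K,\delta_0>0$ with the following property. If $\|e\|\le\delta\le\delta_0$ and $\mathrm{LP}(e)$ has an optimal bfs in $V$, then $e\in\Sigma(F,K,\delta)$ for some candidate $F$ that meets $V$.*

**Proof.** Call a set $B$ of constraints *persistent* if it is the binding set of an optimal bfs in $V$ for arbitrarily small errors. There are finitely many sets $B$, so only persistent ones occur when $\delta_0$ is small.

Let $B$ be persistent, so that $|B|\ge n$, and put $F=\{x\in P: a_ix=b_i \text{ for } i\in B\}$. Take errors tending to zero, with corresponding optimal bfs in $V$. By duality, each has a multiplier $y$ of norm 1, supported on $B\cup\{0\}$, with $\sum y_i(a_i+E_i)=0$. Along a subsequence, the bfs converge to a point of $F\cap V$ and the multipliers converge to a nonzero member of $Y(F)$. Thus $F$ is a candidate that meets $V$.

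Finally, a bfs of $\mathrm{LP}(e)$ in $V$ with binding set $B$ violates the system defining $F$ by at most $C\delta$. Hoffman's theorem gives the required bound on its distance to $F$. □

The next lemma shows that errors of size $\delta$ must satisfy $\sigma(F)$ conditions to within order $\delta^2$.

**Lemma 2.2** *Fix a candidate $F$ and $K>0$. For all small $\delta$ and every $e\in\Sigma(F,K,\delta)$, there is an estimated constraint $p$ whose vector of errors lies within $C\delta^2$ of an affine subspace $H_p$ of codimension at least $\sigma(F)$. The subspace $H_p$ depends on $e$ only through the errors outside constraint $p$.*

**Proof.** Fix $\bar x\in F$ and put

$$L=\{v: a_iv=0\text{ for } i\in I(F)\cup\{0\}\},\qquad \ell=\dim L,\qquad \kappa=\dim Y(F).\tag{1}$$

Then $\ell=\dim F-1$ if $F$ is sloping, and $\ell=\dim F$ otherwise.

Let $\pi_i\in R^h$ list the values of $E_i$ on a basis of $L$, followed, if $F$ is level, by the number $E_i\bar x-f_i$. Thus $h=\ell+1$ for a level face and $h=\ell$ otherwise. By Observation 1.1,

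$$\sigma(F)=\max\{0,\ h-(\kappa-1)\}.\tag{2}$$

Let $x$ be the optimal solution in the definition of $\Sigma(F,K,\delta)$. There is a multiplier $y$ of norm 1, supported on $0$ and the constraints binding at $x$, with

$$\sum_i y_i(a_i+E_i)=0.\tag{3}$$

Hence $\|\sum y_ia_i\|\le C\delta$, and Hoffman's theorem gives $z\in Y(F)$ with $\|y-z\|\le C\delta$. It is now shown that

$$\Big\|\sum_i z_i\pi_i\Big\|\le C\delta^2.\tag{4}$$

For $v\in L$, equation (3) gives $\sum y_iE_iv=0$. Replacing $y$ by $z$ changes this sum by at most $C\delta^2\|v\|$. This proves (4) unless $F$ is level.

If $F$ is level, then $z_0=0$, so $y_0\le C\delta$. The function $a_0x$ is constant on $F$, and $x$ is bounded and within $K\delta$ of $F$. Therefore $|(a_0+E_0)(x-\bar x)|\le C\delta$. Multiplying (3) by $\bar x-x$ gives

$$\sum_{i\ge1}y_i(E_i\bar x-f_i)=y_0(a_0+E_0)(x-\bar x),$$

whose absolute value is at most $C\delta^2$. Replacing $y$ by $z$ proves (4) for the last coordinate as well.

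By Assumption 2, no nonzero vector in the span of $Y(F)$ vanishes on all estimated constraints. Since $\|z\|\ge1/2$ for small $\delta$, some estimated $p\in I(F)$ has $|z_p|\ge\rho$. Dividing (4) by $z_p$ shows that $\pi_p$ is within $C\delta^2$ of the affine space

$$\Big\{-\sum_{i\ne p}z'_i\pi_i:\ z'\in\operatorname{span}Y(F),\ z'_p=1\Big\},\tag{5}$$

which has dimension at most $\kappa-1$.

The fixed linear map from the errors of constraint $p$ to $\pi_p$ is onto $R^h$. This is immediate unless $F$ is level and $b_p$ is known. In that case $a_p\bar x=b_p\ne0$, so $\bar x\notin L$ and the map is again onto. Let $H_p$ be the inverse image of (5). By (2), it has the required codimension. □

### 2.2 Sufficient Conditions for an Optimal bfs Near a Face

The matching lower bound is obtained by choosing the primal and dual solutions first and then solving for the errors.

**Lemma 2.3** *Let $F$ be a candidate, with $\dim F\ge\nu$ if $F$ is level, and let $V$ be an open set that meets $F$. There are $K,\rho>0$ such that, for all small $\delta$, some set $S(\delta)\subseteq\Sigma(F,K,\delta)$ satisfies*

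$$\operatorname{vol}S(\delta)\ge\rho\,\delta^{D+\sigma(F)},$$

*and for every $e\in S(\delta)$, $\mathrm{LP}(e)$ has a unique optimal solution, which is a bfs in $V$.*

**Proof.** Choose $\bar x\in V$ in the relative interior of $F$. Put $I=I(F)$ and use the notation (1). Assume first that the right-hand side of every estimated constraint is estimated.

*Choice of a basis.* The cone $Y(F)$ is pointed because the equality rows are independent. Choose a face of this cone of dimension $\kappa'=\min\{\kappa,\ell+1\}$. If $F$ is optimal, choose it to contain an extreme ray with $y_0>0$.

Let $\bar z$ be in the relative interior of the chosen face, and let $J$ consist of the support of $\bar z$ and all the equalities. The span of the face is

$$Z=\Big\{z:\ \sum z_ia_i=0,\ z_i=0\text{ for }i\notin J\Big\}.$$

The space of linear relations among the rows in $J\cup\{0\}$ is also $Z$. Otherwise $0\notin J$, so $F$ is not optimal, and some relation has coefficient 1 on $a_0$. Adding a large multiple of $\bar z$ would give a member of $Y(F)$ with $y_0=1$, contrary to Observation 1.1.

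The rows in $I\cup\{0\}$ have rank $n-\ell$. Enlarge $J\cup\{0\}$ by rows of $I$ that each raise the rank, until this rank is reached. The resulting set has $n-\ell+\kappa'\le n+1$ members. Since $|I|\ge n$, it can be enlarged further to $B\cup\{0\}$, where $B\subseteq I$ and $|B|=n$.

By Assumption 2, $\bar z_p\ne0$ for some estimated constraint $p$. Normalize $\bar z_p=1$, after multiplying constraint $p$ by $-1$ if it is an equality with $\bar z_p<0$. The $n$ rows in $T=(B\cup\{0\})\setminus\{p\}$ still have rank $n-\ell$.

The errors are now chosen in four stages. Below, $\eta>0$ is a small fixed number.

*Stage 1: the rows in $T$.* Extend $a_0$ and the exact rows in $T$ to a basis of the row space of $T$, using rows of $T$. The remaining $\ell$ rows are estimated. Assign to them the vectors of a basis of $L$, and assign zero to the other rows. This defines a matrix $\bar\Gamma$ with rows indexed by $T$.

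For a matrix $\Gamma$ supported on the estimated entries, let $M$ have rows $a_i+\delta\Gamma_i$ $(i\in T)$. Because the unperturbed rows have rank $n-\ell$, we have $\det M=\delta^\ell\varphi(\Gamma,\delta)$ for a polynomial $\varphi$. The space $L$ is the orthogonal complement of their row space, so $\varphi(\bar\Gamma,0)\ne0$.

Take $E_i=\delta\Gamma_i$, with $\Gamma$ in a small fixed ball about $\bar\Gamma$. For small $\delta$,

$$|\det M|\ge\rho\,\delta^\ell.\tag{6}$$

*Stage 2: row $p$.* Let $y\in R^T$ range over the vectors

$$y_i=z_i+\delta w_i,\qquad z\in Z,\quad z_p=1,\quad\|z-\bar z\|<\eta,\quad 1<w_i<2 .$$

These fill a set of volume at least $\rho\,\delta^{\,n-\kappa'+1}$. Moreover, $y_i\ge\delta$ for $i=0$ and for each inequality $i\in T$, and $y_0\ge\rho$ if $F$ is optimal. Define $E_p$ by

$$a_p+E_p=-\sum_{i\in T}y_i(a_i+E_i).\tag{7}$$

Since $z\in Z$, it follows that $\|E_p\|\le C\delta$. By (6), the vectors $E_p$ so obtained fill a set of volume at least

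$$\rho\,\delta^{\,n+(\ell+1-\kappa')}.\tag{8}$$

Let $M_B$ have rows $a_i+E_i$ $(i\in B)$. Equation (7) gives $|\det M_B|=y_0|\det M|$. Therefore

$$|\det M_B|\ge\rho\,\delta^{\dim F+\chi},\tag{9}$$

where $\chi=1$ if $F$ is level and $\chi=0$ otherwise.

*Stage 3: the right-hand sides in $B$.* Let $\Lambda$ be the null space of the exact rows in $B$. Its dimension $n_1$ is the number of estimated constraints in $B$. By Assumption 2, the set

$$\Delta=\{v\in\Lambda:\ \|v\|<1,\ a_iv<0\text{ for every exact }i\in I\setminus B\}$$

is nonempty and open in $\Lambda$. Let $x$ range over the points

$$x=x'+\delta v,\qquad x'\in F,\quad\|x'-\bar x\|<\eta,\quad v\in\Delta .$$

These fill a subset of $\bar x+\Lambda$ of volume at least $\rho\,\delta^{\,n_1-\dim F}$. For each estimated $i\in B$, put

$$f_i=(a_i+E_i)x-b_i=\delta a_iv+E_ix .$$

Then $|f_i|\le C\delta$. In coordinates adapted to $\Lambda$ and its orthogonal complement, $M_B$ is block triangular. Hence the affine map from $x$ to these $f_i$ has a Jacobian equal to a fixed nonzero multiple of $\det M_B$. By (9), the vectors $(f_i)$ fill a set of volume at least

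$$\rho\,\delta^{\,n_1+\chi}.\tag{10}$$

*Stage 4: the other constraints.* All constraints outside $B$ are inequalities. For each estimated one, take $\|E_i\|<\delta$ and $K_1\delta<f_i<2K_1\delta$. For a large fixed $K_1$, it is then strictly satisfied at $x$. The exact constraints in $I\setminus B$ are strictly satisfied by the choice of $\Delta$. Those outside $I$ are strictly satisfied when $\eta$ and $\delta$ are small.

Thus $x$ is a bfs of $\mathrm{LP}(e)$ with binding set $B$. It lies in $V$ and within $\delta$ of $F$. By (7), it is optimal, with positive multipliers on all inequalities in $B$. Since $M_B$ is nonsingular, it is the only optimal solution.

Stages 1 and 4 contribute, up to a constant, one factor $\delta$ per coordinate. By (8), (10) and Fubini's theorem, the errors constructed have volume at least

$$\rho\,\delta^{D+(\ell+1-\kappa')+\chi}=\rho\,\delta^{D+\sigma(F)}.$$

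The equality follows from (2) and, for a level face, from $\dim F\ge\nu$. All these errors have norm at most $C\delta$, so rescaling $\delta$ by a constant finishes this case.

Finally, suppose that some estimated constraints have known nonzero right-hand sides. Carry out the construction as if those were estimated. By Fubini's theorem, their errors $f_i$ can be fixed so that the remaining errors still have volume at least $\rho\,\delta^{D+\sigma(F)}$, where $D$ now counts only the entries actually estimated.

Multiply each of these constraints by $b_i/(b_i+f_i)$. This restores its right-hand side without changing the solutions of the LP. It changes $E_i$ by an affine map with Jacobian near 1 and leaves $\|E_i\|\le C\delta$. Rescaling $\delta$ once more completes the proof. □

### 2.3 Probability Bounds for the Estimated Data

**Assumption 3:** The vectors of observation errors in $R^D$ are independent and identically distributed, with mean zero and finite variance. Their law dominates $\alpha$ times the uniform law on some cube with edges parallel to the axes, where $0<\alpha<1$.

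Any nondegenerate centered normal law qualifies. The entries of one observation need not be independent. Let $W_N$ be the sum of the first $N$ error vectors, so that $e^k=W_{N_k}/N_k$.

**Lemma 2.4** *Suppose that Assumption 3 holds.*

*(a) Fix a candidate $F$ and $K>0$. For all small $\delta$, all integers $t\geq 1$ and $N\ge\delta^{-2}$, and all $w\in R^D$,*

$$\Pr\Big[\frac{w+W_t}{N}\in\Sigma(F,K,\delta)\Big]\le C\Big(\frac{N\delta^2}{\sqrt t}\Big)^{\sigma(F)}.$$

*(b) For large $N$ and every Borel set $S$ in the ball of radius $N^{-1/2}$ about $0$,*

$$\Pr[W_N/N\in S]\ge\rho\,N^{D/2}\operatorname{vol}S .$$

**Proof.** The proof uses the standard device of splitting off a uniform component. Each error vector can be generated by tossing a coin. With probability $\alpha$ it is drawn uniformly from the cube, and otherwise it is drawn from a residual law. If $\tau$ of the first $t$ draws are uniform, then $\Pr[\tau<\alpha t/2]\le \exp(-\alpha t/8)$.

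The local limit theorem (Feller 1971, Section XV.5) says that the density of a standardized sum of independent uniform variables on an interval converges uniformly to the normal density. In particular, the density of an unstandardized sum of $\tau\ge1$ such variables is at most $C/\sqrt\tau$.

(a) Put $\sigma=\sigma(F)$, and fix one of the finitely many choices of $p$ in Lemma 2.2. Condition on the coins, the residual draws, and all entries outside constraint $p$. Then $H_p$ is fixed. If $\tau\ge\alpha t/2$, the entries of $W_t$ in constraint $p$ are independent, with densities at most $C/\sqrt t$.

These entries must lie within $CN\delta^2$ of a fixed affine subspace of codimension $\sigma$. Pivoting on a largest minor expresses that subspace by $\sigma$ coordinates as affine functions of the others, with coefficients at most 1 in absolute value. Given the other coordinates, each of these $\sigma$ coordinates is confined to an interval of length $CN\delta^2$. This gives the stated bound. The term $\exp(-\alpha t/8)$ is absorbed because $N\delta^2\ge1$.

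(b) Take $t=N$ and write $W_N=U+U'$, where $U$ is the sum of the uniform draws after subtracting the center of the cube from each. Then $U'$ is determined by the coins and the residual draws. The second moments of $W_N$ and $U$ are at most $CN$, and hence so is that of $U'$.

For large $N$, with probability at least $1/2$, both $\tau\ge\alpha N/2$ and $\|U'\|\le C\sqrt N$. On this event, the local limit theorem shows that the conditional density of $W_N$ is at least $\rho N^{-D/2}$ on the ball of radius $\sqrt N$. Integrating over $NS$ gives the result. □

## 3 The Main Convergence Results

The three questions of Section 1.2 are now answered in order. By Observation 1.2, each $G_r$ is a union of candidates of index at most $r$ to which Lemma 2.3 applies. This fact is used in all three proofs.

**Theorem 3.1** *Under Assumptions 1 and 2, a point $x$ is a limit of optimal bfs of $\mathrm{LP}(e^k)$, for some sequence $e^k\to0$ in $R^D$, if and only if $x\in G_\infty$.*

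**Proof.** If $x\notin G_\infty$, apply Lemma 2.1 to a closed ball about $x$ that misses $G_\infty$. For small errors, this ball contains no optimal bfs. If $x\in G_\infty$, Lemma 2.3 supplies, for each $k$, an error of norm at most $1/k$ with an optimal bfs within $1/k$ of $x$. □

**Theorem 3.2** *Suppose that Assumptions 1, 2 and 3 hold. If $x\in G_0$, then for every neighborhood $V$ of $x$,*

$$\liminf_{k\to\infty}\ \Pr[\mathrm{LP}^k\text{ has a unique optimal solution, which is a bfs in }V]>0 .$$

*If $x\notin G_0$, then for some neighborhood $V$ of $x$, the probability that $\mathrm{LP}^k$ has an optimal bfs in $V$ tends to zero.*

**Proof.** For a face $F$ as in Lemma 2.3, that lemma and Lemma 2.4(b) give

$$\Pr\big[e^k\in S(N_k^{-1/2})\big]\ge\rho\,N_k^{-\sigma(F)/2}\quad\text{for large }k.\tag{11}$$

Taking $\sigma(F)=0$ proves the first statement.

For the second, put $\delta_k=(\log N_k/N_k)^{1/2}$. For any candidate $F$ and large $k$, Lemma 2.4(a) gives

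$$\Pr\big[e^k\in\Sigma(F,K,\delta_k)\big]\le C\Big(\frac{\log N_k}{\sqrt{N_k}}\Big)^{\sigma(F)}.\tag{12}$$

Let $V$ be a closed ball about $x$ that misses $G_0$. Every candidate meeting $V$ has positive index, so the right side of (12) tends to zero. Also $\Pr[\|e^k\|>\delta_k]\to0$ by Chebyshev's inequality. Lemma 2.1 completes the proof. □

The next theorem is the principal result. It holds however the optimal bfs are chosen in Step 2.

**Theorem 3.3** *Under Assumptions 1, 2 and 3, the set of limit points of $(x^k)$ is almost surely $G_{2/\gamma}$. In particular, it is $G_2$ if the LP is solved after every observation, and it is $G_0$ if $\gamma>2$.*

**Proof.** First let $V$ be a closed ball that misses $G_{2/\gamma}$. Every candidate $F$ meeting $V$ has $\gamma\sigma(F)>2$, so the bounds (12) are summable in $k$. By the Borel–Cantelli lemma, almost surely each event in (12) occurs only finitely often.

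By the law of the iterated logarithm (Hartman and Wintner 1941), almost surely $\|W_N\|=O(\sqrt{N\log\log N})$. Thus $\|e^k\|\le\delta_k$ for all large $k$. Lemma 2.1 now shows that almost surely only finitely many $\mathrm{LP}^k$ have an optimal bfs in $V$. The interiors of countably many such balls cover the complement of $G_{2/\gamma}$, so all limit points lie in $G_{2/\gamma}$.

Conversely, let $V$ be an open ball that meets $G_{2/\gamma}$. It meets a face $F$ as in Lemma 2.3 whose index $\sigma$ satisfies $\gamma\sigma\le2$. Put

$$p_k=N_k^{-\sigma/2},$$

so that $\sum p_k=\infty$. For $k$ at least some large $k_0$, let $\mathcal A_k$ be the event in (11). By (11) and Lemma 2.4(a),

$$\rho\,p_k\le\Pr[\mathcal A_k]\le Cp_k .\tag{13}$$

For $l>k\ge k_0$, condition on the first $N_k$ observations and apply Lemma 2.4(a) with

$$w=W_{N_k},\qquad t=N_l-N_k,\qquad N=N_l,\qquad\delta=N_l^{-1/2}.$$

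The sequence $\lfloor k^\gamma\rfloor$ is superadditive, so $t\ge N_{l-k}$. It follows that

$$\Pr[\mathcal A_k\cap\mathcal A_l]\le C\,p_k\,p_{l-k}.\tag{14}$$

Kochen and Stone (1964) proved that, whenever $\sum\Pr[\mathcal A_k]=\infty$,

$$\Pr[\mathcal A_k\text{ infinitely often}]\ \ge\ \limsup_{r\to\infty}\frac{\big(\sum_{k_0\le k\le r}\Pr[\mathcal A_k]\big)^2}{\sum_{k_0\le k,l\le r}\Pr[\mathcal A_k\cap\mathcal A_l]} .$$

Let $s_r=p_1+\dots+p_r$. By (13) and (14), for large $r$ the numerator is at least $\rho s_r^2$ and the denominator is at most $Cs_r^2$. Thus the events $\mathcal A_k$ occur infinitely often with positive probability.

That event is unchanged by permuting finitely many observations. By the zero-one law of Hewitt and Savage (1955), such an event has probability 0 or 1, so here it has probability 1.

On $\mathcal A_k$, the optimal solution of $\mathrm{LP}^k$ is unique and is a bfs in $V$. Hence $x^k\in V$ infinitely often, almost surely. Applying this to all balls with rational center and radius that meet $G_{2/\gamma}$ completes the proof. □

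Under Slater's condition, the three theorems take a simple form.

**Corollary 3.1** *Suppose that Assumptions 1, 2 and 3 hold, that $\mathrm{LP}^\infty$ satisfies Slater's condition, and that $\gamma=1$. Let $x$ lie in the relative interior of a $d$-dimensional face of $P$. Then $x$ is a limit of optimal bfs for some convergent sequence if and only if it is optimal and has at least $n$ binding constraints. For such a point:*

*(a) every neighborhood of $x$ contains $x^k$ with probability bounded away from zero for large $k$ if and only if $d\le q$;*

*(b) $x$ is almost surely a limit point of $(x^k)$ if $d\le q+2$, and almost surely is not if $d\geq q+3$.*

**Proof.** Since $\nu=0$, the candidates are the optimal faces with at least $n$ binding constraints. A subface of such a candidate is a candidate of no larger index. Thus $x\in G_r$ exactly when the smallest face containing $x$ is a candidate of index at most $r$. Now apply Theorems 3.1–3.3. □

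In Example 1, $d=q=1$. In Example 2, $d=n-2$ and $q=0$. In Example 3, $q=\nu=1$ and the candidates are the edges and vertices of the square. The bottom edge is level and has index 2, while the other edges have index 0.

The last result gives a condition on the limiting LP alone that is equivalent to the conclusion of Theorem 3.3 of Solow et al. It also shows that, if this conclusion fails for even one sequence, then it fails almost surely for running averages.

**Corollary 3.2** *Suppose that Assumptions 1, 2 and 3 hold, that $P$ has a vertex, and that $\gamma\le2$. The following are equivalent.*

*(a) For every sequence $e^k\to0$ in $R^D$, every limit point of optimal bfs of $\mathrm{LP}(e^k)$ is an optimal bfs of $\mathrm{LP}^\infty$.*

*(b) With positive probability, every limit point of $(x^k)$ is an optimal bfs of $\mathrm{LP}^\infty$.*

*(c) Either $P$ is a single point, or Slater's condition holds and every optimal edge has exactly $n-1$ binding constraints.*

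**Proof.** Under (c), every candidate is an optimal vertex, because a candidate of positive dimension contains an edge with at least $n$ binding constraints. So (a) follows from Theorem 3.1. The strong law of large numbers shows that (a) implies (b).

Suppose that (c) fails. Then either some optimal edge has at least $n$ binding constraints, or $\nu\ge1$ and $P$ is not a point. In the second case, every edge has at least $n-1+\nu\ge n$ binding constraints. Some edge is sloping if $cx$ is not constant on $P$, and every edge is optimal otherwise.

In both cases, some edge is a candidate of index at most 1. By Theorem 3.3, almost surely all its points are limit points of $(x^k)$, so (b) fails. □

For rational data and a given rational point, the conditions in Corollary 3.1 can be checked in polynomial time by linear programming.

Condition (c) of Corollary 3.2, by contrast, is coNP-hard to test. The argument adapts the known hardness of degeneracy testing (Chandrasekaran, Kabadi and Murty 1982). For positive integers $w_1,\dots,w_{n-2},t$, maximize $x_n$ over $0\le x\le 1$ subject to $\sum_{j\le n-2}w_jx_j\le t$. Slater's condition holds. The binding rows at a point are dependent exactly when the last constraint and one bound on each of $x_1,\dots,x_{n-2}$ are binding. Hence an optimal edge with $n$ binding constraints exists exactly when some subset of the $w_j$ sums to $t$.

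## Summary

Under Assumptions 1 and 2, the possible limits of optimal bfs form a union of faces of the limiting feasible region. Each of these faces has an index, computed from its dimension and that of its multipliers. When the data are sample averages satisfying Assumption 3, the faces of index 0 are approached with nonvanishing probability. If the LP is solved after every observation, the faces of index 1 and 2 are also approached infinitely often, almost surely, and there are no other limit points. With sample sizes $\lfloor k^\gamma\rfloor$, the cutoff is $2/\gamma$.

The results do not cover constraints in which only some of the coefficients are estimated. The probabilistic results also exclude lattice-valued observations, such as transition counts. Finding the corresponding index in those settings remains open.
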